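# How Flat Can Clip-and-Noise Federated Learning Get? Sharpness Laws for Networks Trained from Scratch with a Linear Server

Claude

*Autonomous unpublished manuscript*

**Abstract—** Client-level differentially private federated learning (CL-DPFL) is reported to end in sharp minima. DP-FedSAM and DP-FedPGN respond by changing what the clients optimize. We study how far any such change can go. We allow arbitrary client computation and any number of rounds, and assume Gaussian initialization and a server that combines the noisy aggregates linearly. With $R$ rounds, $S$ clients per round and noise multiplier $\sigma$, the governing quantity is $B^2=RS^2/\sigma^2$. Sharpness is the Gauss–Newton trace of the global squared loss.

Consider a bias-free ReLU network of depth $L$ and width $m$ that learns a linear function of uniform inputs on the sphere in $\mathbb R^d$. Without privacy, sharpness $L$ is attainable. As $m\to\infty$ with $B^2/m\to\kappa$, the least sharpness compatible with vanishing error is exactly $2(1-e^{-\kappa/d})^{-1/2}$ for $L=2$. For fixed $L\ge3$, it has order $(d/\kappa)^{1-1/L}$ when $\kappa$ is below a constant, and order $(1+d/\kappa)^{1/L}$ when $\kappa\ge32\ln d+6L$. The range between is left open. The lower bounds hold at finite width. A scale-invariant version covers every architecture with a dense first layer and every smooth target on the uniform sphere.

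**Index Terms—** Federated learning, differential privacy, flat minima, lower bounds, overparameterization

## I. Introduction

Federated learning trains one model on data that stays with many clients. To hide the contribution of each client, CL-DPFL clips the local updates and adds Gaussian noise to their sum [2]. Shi et al. [3] and Liu et al. [1] observed that the resulting global models lie in sharp regions of the loss. The former apply sharpness-aware minimization (SAM) on each client. The latter find that this flattens the local models more than the global one, and they penalize an estimate of the global gradient norm instead.

Both works show flatness through plots, while their convergence theorems concern stationarity. This leaves a basic question open: *at a given noise level, how flat can an accurate global model be, if the clients use the best possible local procedure?*

### A. Motivation

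DP-FedAvg, DP-FedSAM and DP-FedPGN differ in what happens before clipping. After clipping they have the same form: the final weights are a linear combination of the initialization and the noisy sums. Noise enters every weight, whereas the total push available to the clients does not grow with the model. In a multilayer network, noise left in one layer becomes curvature for the others. We compute how much of this curvature the clients can remove.

### B. Contributions

Unless stated otherwise, the results assume Gaussian initialization and a linear server, and ReLU networks are fully connected and bias-free. We write $p=md$ for the number of first-layer weights.

- **An exact law for two layers.** For a linear target on the uniform sphere, in the wide limit, the least sharpness of an accurate two-layer ReLU network is its non-private value times $(1-e^{-B^2/p})^{-1/2}$. A form of DP-FedAvg with shrinking clipping thresholds attains this value (Theorem 3).
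- **Two regimes for deep networks.** For the same task and limit, the factor has order $(p/B^2)^{1-1/L}$ when $B^2/m$ is small. It drops to order $(1+p/B^2)^{1/L}$ once $B^2/m\ge32\ln d+6L$ (Theorem 3). Finite-width lower bounds are given in Theorem 2.
- **Other architectures and data.** On the uniform sphere, a scale-invariant lower bound holds for every architecture with a dense first layer and every smooth target (Theorem 1). For ReLU networks with small $B^2/m$, a lower bound holds on arbitrary unit-norm data. We also find the exact leading constant as $B^2/m\to0$, for targets in the range of the network's kernel when clients know the task (Theorem 4).

On the linear task the error vanishes for every $\kappa>0$, however large the forced sharpness is. A private protocol with a nonlinear server attains sharpness $L$ (Remark 1). The obstacle is therefore the aggregation rule, and no client-side objective removes it.

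## II. Related Work

**• CL-DPFL and flatness.** DP-FedAvg [2] introduced the template studied here. Update regularization [4], local SAM [3] and the gradient norm penalty [1] modify its client step. Sparsified perturbation [7] restricts which coordinates receive noise and lies outside our linear class. In centralized training, Park et al. [5] use flatness to reduce the harm of clipping and noise. Hussain and Fang [6] often observe lower sharpness under privacy at fixed compute, together with slower convergence. Our bounds concern models that do fit the data. We know of no earlier sharpness lower bound that holds for all client procedures.

**• Flat minimization.** The Hessian trace is a standard measure of sharpness [8], [9], and its non-private minimizers are studied in [10]. Ma and Ying [11] bound input gradients by first-layer parameter gradients. Theorem 1 strengthens this kind of inequality for private training, using a measure close to relative flatness [12]. In the law of robustness [13], more parameters permit smoother fits. Here more parameters force sharper minima.

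**• Private training of wide networks.** Bombari and Mondelli [14] show that overparameterization need not hurt private random-feature models. Wang et al. [15] study a regime in which noise dominates the update as the width grows. Xu and Chen [16] analyze how DP-SGD harms fairness and robustness in two-layer networks. These works treat specific optimizers.

**• Tools.** Lemma 1 is the standard change-of-measure consequence of concentrated and Rényi privacy [17], [18]. Algorithm 1 adapts the feedback scheme of Schalkwijk and Kailath [20], and shrinking clipping radii also appear in CoinPress [21]. Lemma 3 collects facts about random ReLU networks of the kind established in [22]–[24].

## III. Federated Learning Settings

### A. FL Problem Setup

A *task* is a pooled input distribution $P$ on the unit sphere of $\mathbb R^d$, $d\ge2$, together with a target $y$. Unless marked otherwise, $\mathbb E$ and norms of functions refer to $P$. The global loss is $\frac12\mathrm{err}^2$, where $\mathrm{err}=\|f_\theta-y\|$. Our lower bounds hold however the data are divided among the $N$ clients, even if every client knows the task.

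The ReLU network of depth $L\ge2$ and width $m\ge4$ is
$$h_0=x,\qquad h_l=(W_lh_{l-1})_+\in\mathbb R^m\quad(l<L),\qquad f_\theta(x)=W_Lh_{L-1}.$$
Its *sharpness* is
$$\mathrm{Sh}=\mathbb E\|\nabla_\theta f_\theta(x)\|^2=\sum_{l=1}^L\mathrm{Sh}_l,\qquad \mathrm{Sh}_l=\mathbb E\|\nabla_{W_l}f_\theta(x)\|_F^2 .$$
This is the Gauss–Newton trace of the global loss. Since $f_\theta(x)$ is piecewise affine in each single weight, it is also the mean Hessian trace of the per-example loss.

In the *linear task*, $P$ is uniform and $y(x)=\sqrt d\,\langle u,x\rangle$ for a unit vector $u$, so $\|y\|=1$. A network that uses two neurons per layer, with pre-activations $\pm y(x)$, has $\mathrm{err}=0$ and $\mathrm{Sh}=L$.

### B. Private Protocols

**Definition 1 (Clip-and-noise protocol).** A public standard Gaussian vector $Y^0$ in parameter space serves as the initialization. In round $r=1,\dots,R$, at most $S_r$ clients compute arbitrary vectors from their data, their state and the public history. They clip these to $\hat\Delta_i^r$, with $\|\hat\Delta_i^r\|\le C_r$. The protocol publishes
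$$Y^r=\frac1{\sigma_rC_r}\sum_i\hat\Delta_i^r+Z^r,\qquad Z^r\sim\mathcal N(0,I).$$
The threshold $C_r$ may depend on anything determined before $Z^r$ is drawn. The *budget* $B$ is given by $B^2=\sum_rS_r^2/\sigma_r^2$.

**Definition 2 (Linear server).** Let $Y_l^r$ be the block of $Y^r$ for layer $l$. A server is *linear* if it outputs
$$W_l=\sum_{r=0}^Rc_{l,r}(\omega)\,Y_l^r$$
with scalar coefficients. The index $\omega$ belongs to a fixed finite set $\Omega$. It may be selected in any way, even after training and from raw data.

This covers momentum, weight decay, weight averaging and layerwise learning rates. It contains DP-FedAvg and DP-FedSAM. It also contains DP-FedPGN, whose server recursion, in the notation of [1], is
$$g^{r}=(1-\beta)g^{r-1}-\frac{\sigma C_r}{\eta SK}Y^r,\qquad\theta^r=\theta^{r-1}-\gamma g^r,\qquad g^0=0 .$$
The index $\omega$ accounts for tuning, early stopping and median clipping. With 32-bit thresholds, median clipping needs $|\Omega|\le2^{32R}$.

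**Definition 3 (Optimal sharpness).** Fix a task, a depth $L$ and $\kappa>0$. A number $s$ is *achievable* if there are clip-and-noise protocols with linear servers, one for each width $m$, such that as $m\to\infty$:

- $\limsup B^2/m\le\kappa$ and $\ln|\Omega|=o(m)$;
- $\mathrm{err}\to0$ in probability and $\Pr[\mathrm{Sh}\le s]\to1$.

The protocols may depend on the task. We write $\mathrm{Sh}^*_L(\kappa)$ for the infimum of the achievable numbers.

## IV. Matching Algorithms

### A. Discussion

If all clients sent zero, a linear server would output a Gaussian random network. The clients can steer the output only into sets of Gaussian probability at least about $e^{-B^2/2}$. An accurate network is flat only if its first layer aligns with a direction set by the target and the upper layers. In dimension $p$, a cosine of $\xi$ has probability about $(1-\xi^2)^{p/2}$. Equating the two probabilities gives $\xi^2=1-e^{-B^2/p}$.

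In a deep network with a small budget, all $L-1$ hidden layers are dominated by noise. A budget of order $\ln d$ per neuron lets the clients switch off most second-layer neurons, after which only the first layer is costly. This explains the exponents $(L-1)/L$ and $1/L$.

### B. Methods

All three algorithms use $B^2=\kappa m$.

> **Algorithm 1: Steered DP-FedAvg** (linear task, $L=2$)
>
> 1. Fix $R$ and $0<\kappa'<\kappa$. Put $\nu=\kappa'/(dR)$, $e_r=(1+\nu)^{-r}$ and $\gamma=\nu/(1+\nu)$.
> 2. Let $a\in\mathbb R^m$ be the output block of $Y^0$, and let $W^0=0$.
> 3. For $r=1,\dots,R$, set $C_r^2=(\kappa/\kappa')\,p\,e_{r-1}$. Each of $S$ clients sends the clipped first-layer update $\sqrt d\,au^\top-W^{r-1}$. The server sets $W^r=W^{r-1}+\gamma(\sigma C_r/S)Y_1^r$.
> 4. Output $W_1=\varsigma W^R$ and $W_2=\varsigma\sqrt{1-e_R}\,a^\top$, where $\varsigma^2=2/\big(m(1-e_R)^{3/2}\big)$.

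The other two algorithms use one round. If $\|V\|\le B$ and every client sends $C_1V/B$, then $Y^1=V+Z^1$.

Define
$$\varphi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi},\qquad \mathcal K(x,x')=\varphi^{\circ(L-1)}(\langle x,x'\rangle).$$
We call a nonzero $y$ a *kernel target* if $y(x)=\mathbb E_{x'}[\mathcal K(x,x')\psi(x')]$ for some $\psi\in L^2(P)$. Its squared kernel norm is $H^2=\mathbb E[y\psi]>0$.

> **Algorithm 2: Read-out training** (kernel targets)
>
> 1. Put $\lambda=(H^2/2\kappa)^{1/L}$ and $\tau^2=2\lambda/m$. Set $W_l=\tau Y_l^0$ for $l<L$.
> 2. Let $v=\mathbb E[\psi(x)h_{L-1}(x)]$. Use $V_L=Bv^\top/\|v\|$ and $V_l=0$ for $l<L$.
> 3. Output $W_L=\tau Y^1_L$.

> **Algorithm 3: Two-path training** (linear task, $L\ge3$, $\kappa\ge32\ln d+6L$)
>
> 1. Put $k=\min(\kappa/3,d)$ and $\mathbf s=(1,-1,1,\dots)\in\mathbb R^m$. Let $V_1=\sqrt k\,\mathbf su^\top$.
> 2. Let $V_2$ have first two rows $\mathbf s^\top$ and $-\mathbf s^\top$, and all other rows $-\sqrt{\kappa/(3m)}\,\mathbf 1^\top$.
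> 3. Let $V_l=\sqrt m\,\mathrm{diag}(1,1,0,\dots,0)$ for $2<l<L$, and $V_L=\sqrt m\,(1,-1,0,\dots,0)$.
> 4. Output $W_l=c_lY_l^1/\sqrt m$, with the scalars $c_l$ of Appendix D.

## V. Theoretical Analysis

Theorems 1–4 use the following assumption. All proofs are in the Appendix.

**Assumption 1.** The model is the output of a clip-and-noise protocol with a linear server. In particular, it is trained from Gaussian initialization.

For a failure probability $\zeta\in(0,1)$, put
$$b^2=\Big(B+\sqrt{2\ln(1/\zeta)}\Big)^2+2\ln(p|\Omega|),\qquad \rho_n=\sqrt{1-e^{-b^2/(n-3)}} .$$
The difference between $b$ and $B$ is typically small. The settings $S=50$, $R=300$, $\sigma=0.8$ of [1] give $B^2\approx1.2\times10^6$, and median clipping adds about one percent.

### A. Lower Bounds at Finite Width

Below, $\nabla y$ and $\Delta_{\mathbb S}y$ denote the spherical gradient and Laplacian.

**Theorem 1 (Any architecture with a dense first layer).** *Let $f_\theta(x)=\Phi(W_1x;\vartheta)$, where $W_1\in\mathbb R^{m\times d}$, $\vartheta$ collects the other parameters, and $\Phi$ is measurable and locally Lipschitz in its first argument. Let $P$ be uniform, let $y$ be $C^2$ and nonconstant, and put $\mathcal E=\mathbb E\|\nabla y\|^2$. Under Assumption 1, with probability at least $1-\zeta$,*
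$$\|W_1\|_F^2\,\mathrm{Sh}_1\ \ge\ \frac{\mathcal E}{\rho_{p-m}^2}\left(1-\mathrm{err}\cdot\frac{\|\Delta_{\mathbb S}y\|}{\mathcal E}\right)_+^2 .$$

The left side is unchanged when a scale factor is moved between $W_1$ and $\Phi$. For the linear task, $\mathcal E=\|\Delta_{\mathbb S}y\|=d-1$.

**Theorem 2 (ReLU networks).** *Consider the linear task under Assumption 1. There is $c_L>0$, depending only on $L$, such that with probability at least $1-2\zeta$, either $\mathrm{err}>1/12$ or the following hold.*

*(a) If $L=2$, then $\mathrm{Sh}\ge2(1-\mathrm{err})/\rho_p$.*

*(b) If $L\ge3$, then $\mathrm{Sh}\ge\frac L{144}\,\rho_{p-m}^{-2/L}$.*

*(c) If $L\ge3$ and $b^2\le c_Lm$, then $\mathrm{Sh}\ge c_L\,(p/b^2)^{1-1/L}$.*

### B. Optimal Sharpness

We write $\asymp_L$ for equality up to factors that depend only on $L$.

**Theorem 3 (Sharpness law).** *Consider ReLU networks on the linear task, in the wide limit of Definition 3.*

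*(a) For every $\kappa>0$,*
$$\mathrm{Sh}_2^*(\kappa)=\frac2{\sqrt{1-e^{-\kappa/d}}}.$$

*(b) For $L\ge3$ there is $\kappa_L>0$, depending only on $L$, such that*
$$\mathrm{Sh}_L^*(\kappa)\ \asymp_L\ \begin{cases}(d/\kappa)^{1-1/L},&0<\kappa\le\kappa_L,\\[2pt](1+d/\kappa)^{1/L},&\kappa\ge32\ln d+6L.\end{cases}$$

Thus, for fixed $L\ge3$, raising $B^2$ by a factor of order $\ln d$ lowers the optimal sharpness by a factor polynomial in $d$. We do not determine its order between the two ranges.

**Theorem 4 (Arbitrary data).** *Consider ReLU networks of depth $L\ge2$ under Assumption 1.*

*(a) For each $\eta\in(0,1)$ there is $c=c(L,\eta)>0$ with the following property. Let $x_1,\dots,x_n$ be any fixed unit vectors, such as the training inputs, and suppose that $b_n^2:=b^2+2\ln n\le cm$. With probability at least $1-2\zeta$,*
$$\min_j\|\nabla_\theta f_\theta(x_j)\|^2\ \ge\ (1-\eta)\,L\left(\frac{m\,\max_jf_\theta(x_j)^2}{2b_n^2}\right)^{1-1/L}.$$

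*(b) For every $P$ and every kernel target, with protocols that may depend on the task,*
$$\lim_{\kappa\to0}\ \kappa^{1-1/L}\,\mathrm{Sh}_L^*(\kappa)=L\,(H^2/2)^{1-1/L}.$$

Algorithm 2 attains the constant in (b). In this regime, no client procedure improves to leading order on training the last layer alone.

**Remark 1 (One example per client suffices for Theorem 3).** Suppose that each client holds one independent example from the linear task and that $N\to\infty$. Add a preliminary round with $S=N$, threshold $1$ and $N/\sigma=m^{1/4}$. Each client sends $y(x)x/\sqrt d$ in the first $d$ coordinates. These vectors have norm at most $1$ and mean $u/d$, so normalizing those coordinates of the aggregate gives a public estimate $\hat u\to u$. The round adds only $\sqrt m$ to $B^2$, and the server gives it coefficient zero.

The three algorithms are rotation equivariant, so running them with $\hat u$ preserves their guarantees. A nonlinear server could instead build the two-neuron network of Section III-A from $\hat u$, and obtain $\mathrm{Sh}=L$ with vanishing error. Some restriction on the server is therefore necessary.

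### C. Other Server Rules

For two layers we can also treat two kinds of server outside Definition 2. Call a server *sign-symmetric* if, for each $\omega$, its output is a function of $Y^0,\dots,Y^R$, and negating one first-layer coordinate in all of these negates that weight and changes no other. Server-side Adam, sign updates and thresholding have this property.

**Proposition 1.** *Consider a clip-and-noise protocol for the linear task with $L=2$. Each statement below holds with probability at least $1-\zeta$.*

*(a) Let the server be sign-symmetric, and let $W_{\rm top}$ keep the $\lceil b^2\rceil$ entries of $W_1$ of largest magnitude. If $\mathrm{err}<1$, then*
$$\mathrm{Sh}\ge(1-\mathrm{err})\,\|W_1\|_F/\|W_{\rm top}\|_F .$$

*(b) Let the server be that of DP-FedPGN-LS [1], with layerwise Laplacian smoothing, Gaussian initialization, $g^0=0$ and nonincreasing server rates. Put $\chi=1+4\sigma_{ls}/\beta$. If $\mathrm{err}<1$, then*
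$$\mathrm{Sh}\ge2(1-\mathrm{err})\,\frac{\sqrt{p-1}-b}{\chi\,b}.$$

By (a), a sign-symmetric server can output an accurate flat model only if about $b^2$ weights carry a constant share of the first-layer norm. In (b), the values $\sigma_{ls}=0.01$ and $\beta=0.3$ of [1] give $\chi<1.14$.

### D. Privacy Analysis

With sampling rate $q=S/N$ and constant $\sigma$, the standard accountant [19] reports, at Rényi order $\alpha>1$,
$$\bar\epsilon=R\cdot D_\alpha\big((1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big).$$

**Proposition 2.** *For this accountant, $B^2\le2N^2\bar\epsilon/\alpha$, with equality when $q=1$.*

Hence extra rounds and subsampling cannot push $B$ beyond a limit set by the number of clients and the reported privacy level.

## VI. Conclusion

For ReLU networks trained from Gaussian initialization with a linear server, we found the least sharpness that any client procedure can reach on the linear task in the wide limit. The answer is exact for two layers. For deeper networks it is tight up to depth-dependent constants outside a logarithmic range of budgets. Beating these bounds at the same budget requires a smaller model, a different initialization or a different server rule. The intermediate range, pretrained models, convolutional first layers and the top Hessian eigenvalue remain open.

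## Appendix A: Notation

Write $f=f_\theta$ and $z_l=W_lh_{l-1}$. Let $D_l$ be the diagonal indicator matrix of $z_l>0$. The backward vectors are $\delta_L=1$ and $\delta_{l-1}=D_{l-1}W_l^\top\delta_l$. Backpropagation and homogeneity give
$$\|\nabla_{W_l}f\|_F^2=\|\delta_l\|^2\|h_{l-1}\|^2,\qquad f=\langle\delta_l,z_l\rangle,\qquad f=\langle\delta_l,h_l\rangle\ \ (l<L).\tag{1}$$

Under the *null law* $\mathbb P_0$, the vectors $Y^0,\dots,Y^R$ are independent standard Gaussians. For fixed $\omega$, a linear server then outputs independent layers with i.i.d. $\mathcal N(0,\tau_l^2)$ entries, where $\tau_l^2=\sum_rc_{l,r}(\omega)^2$. If $\tau_1=0$, or if any $\tau_l=0$ in a ReLU network, then $f$ is constant and the bounds are trivial. We exclude these cases and put
$$\lambda_l=m\tau_l^2/2,\qquad\Lambda=\lambda_1\cdots\lambda_L .$$

An event concerning the output is *rare* if, for each fixed $\omega$, its null probability is at most $p\,e^{-b^2/2}$. In statements about $m\to\infty$ we take $\zeta=1/m$, so that $\limsup b^2/m\le\kappa$.

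## Appendix B: Main Lemmas

**Lemma 1 (Change of measure).** *In any clip-and-noise protocol, a rare event has probability at most $\zeta$.*

*Proof.* Condition on the data and on all randomness other than $Y^0$ and the $Z^r$. If clients add shares of the noise, the differences between shares are independent of their sum, and we condition on those too. Then $Y^r=U^r+Z^r$, where $U^r$ is a function of $Y^0,\dots,Y^{r-1}$ and $\sum_r\|U^r\|^2\le B^2$.

The likelihood ratio of the transcript against $\mathbb P_0$ is
$$\ell=\exp\sum_r\big(\langle U^r,Y^r\rangle-\tfrac12\|U^r\|^2\big).$$
For $\alpha>1$, the same expression with $\alpha U^r$ in place of $U^r$ has null mean $1$. Hence $\mathbb E_0\ell^\alpha\le e^{\alpha(\alpha-1)B^2/2}$.

Let $E$ be the union of the rare event over $\omega$, and put $t=B+\sqrt{2\ln(1/\zeta)}$. Then $\mathbb P_0(E)\le e^{-t^2/2}$. Hölder's inequality with $\alpha=t/B$ gives
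$$\Pr(E)\le e^{(\alpha-1)B^2/2}\,e^{-(1-1/\alpha)t^2/2}=e^{-(t-B)^2/2}=\zeta.\qquad\blacksquare$$

**Lemma 2 (Average alignment).** *Let $4\le n\le p$, and let $Q$ be a fixed probability measure on inputs. Suppose that under $\mathbb P_0$, for each $x$, the law of $\xi(x)$ is a mixture of the point mass at zero and the law of one coordinate of a uniform unit vector in $\mathbb R^n$. Then the event $\int\xi^2dQ>\rho_n^2$ is rare.*

*Proof.* Such a coordinate has density $A_n(1-t^2)^{(n-3)/2}$ on $[-1,1]$, where
$$A_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac n{2\pi}}.$$
So $\mathbb E_0(1-\xi(x)^2)^{-(n-3)/2}\le\max(1,2A_n)\le p$. By Jensen's inequality,
$$\mathbb E_0\Big(1-\int\xi^2dQ\Big)^{-(n-3)/2}\le p .$$
Since $(1-\rho_n^2)^{-(n-3)/2}=e^{b^2/2}$, Markov's inequality finishes the proof. ∎

Call an input *$\eta$-typical* if, for all $l<L$, both $\|h_l\|^2/(\lambda_1\cdots\lambda_l)$ and $\|\delta_l\|^2/(\lambda_{l+1}\cdots\lambda_L)$ lie in $[1-\eta,1+\eta]$. By (1) and the AM–GM inequality, such an input satisfies
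$$(1-\eta)^2L\Lambda^{1-1/L}\le\|\nabla_\theta f(x)\|^2\le(1+\eta)^2\sum_l\Lambda/\lambda_l.\tag{2}$$

**Lemma 3 (Gaussian ReLU networks).** *Under $\mathbb P_0$, each statement below fails with probability at most $Ce^{-cm}$. The constants depend only on $L$ and $\eta$, and in (iii) also on $d$.*

*(i) $\|W_1\|_F^2\le4d\lambda_1$, and $\|W_l\|_{\rm op}^2\le18\lambda_l$ for $l\ge2$. The latter also holds for $l=1$ if $m\ge d$.*

*(ii) A given input is $\eta$-typical. For a given $P$, the $\eta$-typical inputs have measure at least $1-\eta$.*

*(iii) $\big|\langle h_{L-1}(x),h_{L-1}(x')\rangle\,\lambda_L/\Lambda-\mathcal K(x,x')\big|\le\eta$ for all unit $x,x'$.*

*Proof.* By homogeneity take all $\lambda_l=1$, so that $\tau_l^2=2/m$.

(i) The first bound is a chi-square tail. The second follows from the standard estimate $\Pr[\|G\|_{\rm op}>\sqrt{n_1}+\sqrt{n_2}+t]\le e^{-t^2/2}$ for an $n_1\times n_2$ standard Gaussian matrix, with $t=\sqrt m$.

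(ii) Given $h_{l-1}\ne0$, we have $\|h_l\|^2/\|h_{l-1}\|^2=\frac2m\sum_j(g_j)_+^2$ with independent standard normals $g_j$. The number $n_l$ of active neurons is $\mathrm{Bin}(m,\frac12)$. Given $h_{L-1}$, the output $f$ is $\mathcal N(0,2\|h_{L-1}\|^2/m)$. By Chernoff bounds, $\|h_l\|^2$, $2n_l/m$ and $f$ are within any fixed tolerance of $1$, $1$ and $0$, except with exponentially small probability.

Now condition on the forward pass $z_1,\dots,z_L$. Then
$$W_l=\frac{z_lh_{l-1}^\top}{\|h_{l-1}\|^2}+\tilde W_l\Pi_{l-1},$$
where $\Pi_{l-1}$ projects onto $h_{l-1}^\perp$ and the $\tilde W_l$ are fresh independent copies of the layers. Since $D_{l-1}h_{l-1}=h_{l-1}$, the matrix $D_{l-1}\Pi_{l-1}$ is an orthogonal projection of rank $n_{l-1}-1$, with range orthogonal to $h_{l-1}$. By (1),
$$\|\delta_{l-1}\|^2=\frac{f^2}{\|h_{l-1}\|^2}+\frac2m\|\delta_l\|^2X_l ,$$
where, given $\delta_l$, the variable $X_l$ is chi-square with $n_{l-1}-1$ degrees of freedom. Chernoff bounds and downward induction from $\delta_L=1$ prove the first claim. The second follows by Fubini's theorem and Markov's inequality.

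(iii) Standard normals with correlation $t$ satisfy $2\mathbb E[g_+g'_+]=\varphi(t)$ [22]. Fix $x,x'$. Given layer $l-1$, the Gram matrix of $h_l(x),h_l(x')$ is an average of $m$ i.i.d. subexponential matrices. Its mean keeps the previous squared norms and applies $\varphi$ to the previous cosine. Bernstein's inequality, continuity of $\varphi$ and induction prove the claim for this pair. By (i), $h_{L-1}$ is Lipschitz with a constant independent of $m$. A finite net, whose size is also independent of $m$, extends the claim to all pairs. ∎

Since $b^2\ge2\ln p>1$, any fixed number of these failures together form a rare event once $b^2/m$ is below a constant with the same dependence.

## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 1.** Put $\delta(x)=\nabla_z\Phi(z;\vartheta)$ at $z=W_1x$. Under $\mathbb P_0$, the vector $W_1x$ has a density and is independent of $\vartheta$. By the theorems of Rademacher and Fubini, $\delta(x)$ almost surely exists for almost every $x$. The same holds in the real run by absolute continuity. Moreover $\mathrm{Sh}_1=\mathbb E\|\delta\|^2$.

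Let $\Pi_x=I-xx^\top$. Both $W_1\Pi_x$ and $\delta(x)\nabla y(x)^\top$ lie in the space $\{M:Mx=0\}$, which has dimension $p-m$. Let $\xi(x)$ be the cosine of the angle between them, or zero if either vanishes.

The second matrix depends on the weights only through $(W_1x,\vartheta)$. Under $\mathbb P_0$, the first is an isotropic Gaussian in this space and is independent of that pair. Apply Lemma 2 with $dQ=\|\nabla y\|^2dP/\mathcal E$, and then Lemma 1. With probability at least $1-\zeta$,
$$\mathbb E\big[\xi^2\|\nabla y\|^2\big]\le\rho_{p-m}^2\,\mathcal E .$$
On this event, integration by parts on the sphere and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathcal E-\mathrm{err}\,\|\Delta_{\mathbb S}y\|&\le-\mathbb E[f\,\Delta_{\mathbb S}y]=\mathbb E\langle\nabla f,\nabla y\rangle=\mathbb E\langle W_1\Pi_x,\ \delta\,\nabla y^\top\rangle\\&\le\|W_1\|_F\,\mathbb E\big[\|\delta\|\,\|\nabla y\|\,|\xi|\big]\le\|W_1\|_F\sqrt{\mathrm{Sh}_1}\;\rho_{p-m}\sqrt{\mathcal E}.\end{aligned}$$
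Rearranging proves the theorem. ∎

**Proof of Theorem 2(a).** Write $W_2=a^\top$. The rows of $W_1$ are almost surely nonzero. The symmetry $x\mapsto-x$ gives
$$\mathrm{Sh}=\frac{\|a\|^2}2+\frac{\|W_1\|_F^2}{2d}\ge\frac{\|a\|\|W_1\|_F}{\sqrt d},\qquad\frac{a^\top W_1u}{2\sqrt d}=\mathbb E[fy]\ge1-\mathrm{err}.\tag{3}$$
Let $\xi$ be the cosine between $W_1$ and $au^\top$. If $\mathrm{err}<1$, then (3) yields $\xi>0$ and
$$\mathrm{Sh}\ge2(1-\mathrm{err})/\xi.\tag{4}$$
In particular, the non-private optimum at zero error is $2$. Under $\mathbb P_0$, $W_1$ is isotropic and independent of $a$. Lemmas 1 and 2 give $\xi\le\rho_p$ with probability at least $1-\zeta$. ∎

**Proof of Theorem 2(b).** Put $w^2=\|W_1\|_F^2/d$, $\alpha=2/(L-1)\le1$ and $r=2-\alpha\in[1,2)$. By (1),
$$\prod_{l=2}^L\|\delta_l\|^2\|h_{l-1}\|^2=\|h_1\|^2\prod_{l=2}^{L-1}\|\delta_l\|^2\|h_l\|^2\ge\|h_1\|^2|f|^{2(L-2)} .$$
Define the seminorm $\mathsf N(\phi)=\big(\mathbb E[(\|h_1\|/w)^\alpha|\phi|^r]\big)^{1/r}$. Applying AM–GM at each input gives
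$$\sum_{l\ge2}\mathrm{Sh}_l\ge(L-1)\,w^\alpha\,\mathsf N(f)^r.\tag{5}$$
Since $\mathbb E\|h_1\|^2\le w^2$, Hölder's inequality gives $\mathsf N(\phi)\le\|\phi\|$.

We next bound $\mathsf N(y)$ from below. The identity $\|h_1(x)\|^2+\|h_1(-x)\|^2=\|W_1x\|^2$ implies $\|h_1(x)\|^\alpha+\|h_1(-x)\|^\alpha\ge\|W_1x\|^\alpha$, and $|y|$ is even. Also, $\|W_1x\|^2/w^2$ is a convex combination of terms $d\langle v,x\rangle^2$, where $v$ runs over the normalized rows of $W_1$. Concavity of $t^{\alpha/2}$ therefore gives
$$\mathsf N(y)^r\ge\frac12\min_{\|v\|=1}\mathbb E\big[|\sqrt d\langle v,x\rangle|^\alpha|y|^r\big]\ge\frac12\min_{\|v\|=1}\mathbb E\min\big(d\langle v,x\rangle^2,y^2\big).$$
The last integrand is homogeneous of degree two. Its mean thus equals $\mathbb E\min(g^2,g'^2)$ for standard normals with correlation $t=\langle u,v\rangle$. Since $g-g'$ and $g+g'$ are independent, this is
$$1-\tfrac12\mathbb E|g-g'|\,\mathbb E|g+g'|=1-\tfrac2\pi\sqrt{1-t^2}>\tfrac13 .$$
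Hence $\mathsf N(y)\ge1/6$. If $\mathrm{err}\le1/12$, then $\mathsf N(f)\ge1/12$ and $\mathsf N(f)^r\ge1/144$.

Theorem 1 gives
$$w^2\,\mathrm{Sh}_1\ge\tfrac{d-1}d\big(\tfrac{11}{12}\big)^2\rho_{p-m}^{-2}\ge\tfrac25\,\rho_{p-m}^{-2}.\tag{6}$$
Combining (5), (6) and AM–GM,
$$\mathrm{Sh}\ge\mathrm{Sh}_1+(L-1)\frac{w^\alpha}{144}\ge\frac L{144}\big(144\,w^2\,\mathrm{Sh}_1\big)^{1/L}\ge\frac L{144}\,\rho_{p-m}^{-2/L}.\qquad\blacksquare$$

**Proof of Theorem 2(c).** For small $c_L$, Lemma 1 transfers Lemma 3(i) and (ii), with $\eta=1/2$, to the real run. By (i), $w^2\le4\lambda_1$ and $\mathrm{Sh}_1\le18^{L-1}\Lambda/\lambda_1$.

The condition $b^2\le c_Lm$ makes $m$ large, so $\rho_{p-m}^2\le b^2/(p-m-3)\le4b^2/p$. Then (6) gives
$$\Lambda\ge\frac p{40\cdot18^{L-1}\,b^2}.$$
At least half of the inputs are typical, so (2) gives $\mathrm{Sh}\ge\frac L8\Lambda^{1-1/L}$. ∎

**Proof of Theorem 4(a).** Under $\mathbb P_0$, given the lower layers, $f(x_j)$ is $\mathcal N(0,\tau_L^2\|h_{L-1}(x_j)\|^2)$. The event that $|f(x_j)|>b_n\tau_L\|h_{L-1}(x_j)\|$ for some $j$ has null probability at most $2e^{-b^2/2}$, so it is rare. By Lemma 3(ii) and a union bound, the event that some $x_j$ is not $\eta'$-typical is also rare when $b_n^2/m$ is small.

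Outside these two events, $\max_jf(x_j)^2\le2(1+\eta')b_n^2\Lambda/m$. Substitute this into (2) and take $\eta'=\eta/3$. ∎

**Lower bound in Theorem 4(b).** Fix $\eta$. For small $\kappa$, Lemma 3(ii) and (iii) hold in the real run with probability tending to one. Put $v=\mathbb E[\psi\,h_{L-1}]$. By (iii),
$$\|v\|^2\le(H^2+\eta\|\psi\|^2)\,\Lambda/\lambda_L .$$
Under $\mathbb P_0$, $W_L$ is independent of $v$, so the event $W_Lv>b\tau_L\|v\|$ is rare. On the other hand, $W_Lv=\mathbb E[f\psi]\to H^2$ when $\mathrm{err}\to0$. Thus, with probability tending to one,
$$\Lambda\ge\frac{H^4-o(1)}{2\kappa\,(H^2+\eta\|\psi\|^2)} .$$
By (2), $\mathrm{Sh}\ge(1-\eta)^3L\Lambda^{1-1/L}$. Let $m\to\infty$, then $\kappa\to0$, then $\eta\to0$. ∎

**Lower bounds in Theorem 3.** Let $m\to\infty$ in Theorem 2. Part (a) gives the two-layer bound, and part (c) gives the bound for $\kappa\le c_L/2$. For the remaining range, use part (b) together with
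$$\big(1-e^{-\kappa/(d-1)}\big)^{-1}\ge\max\Big(1,\frac d{2\kappa}\Big)\ge\frac13\Big(1+\frac d\kappa\Big).\qquad\blacksquare$$

## Appendix D: Analysis of the Algorithms

All limits here are in probability as $m\to\infty$, with the other parameters fixed.

**Algorithm 1.** Let $T=\sqrt d\,au^\top$, and first ignore clipping. Since $S^2/\sigma^2=\kappa m/R$, we have $(\sigma C_r/S)^2=e_{r-1}/\nu$. Therefore
$$W^r=(1-\gamma)W^{r-1}+\gamma T+\gamma\sqrt{e_{r-1}/\nu}\;Z^r_1 .$$
By induction,
$$W^r=(1-e_r)\,T+\sqrt{e_r(1-e_r)}\;G^r ,$$
where $G^r$ is a standard Gaussian matrix independent of $a$. Indeed, $(1-\gamma)e_{r-1}=e_r$, and the new variance is
$$\frac{e_{r-1}(1-e_{r-1})+\nu e_{r-1}}{(1+\nu)^2}=e_r(1-e_r).$$
By the law of large numbers, $\|T-W^{r-1}\|_F^2/p\to e_{r-1}<C_r^2/p$. So with probability tending to one, clipping is inactive in all $R$ rounds.

Write $e=e_R$, and let $w_j$ be the rows of $W^R$. The pairs $(a_j,w_j)$ are i.i.d. centered Gaussians. By their symmetry,
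$$\mathbb E_{a_j,w_j}\big[a_j\langle w_j,x\rangle_+\big]=\tfrac12\,\mathbb E_{a_j,w_j}\big[a_j\langle w_j,x\rangle\big]=\tfrac12(1-e)\,y(x).$$
The variance of each term is bounded uniformly in $x$, so the choice of $\varsigma$ gives $\mathrm{err}\to0$. Also $\|a\|^2/m\to1$ and $\|W^R\|_F^2/p\to1-e$. By (3),
$$\mathrm{Sh}\to m\varsigma^2(1-e)=2/\sqrt{1-e}.$$
As $R\to\infty$ and $\kappa'\to\kappa$, we have $e\to e^{-\kappa/d}$. This completes the proof of Theorem 3(a). ∎

**Algorithm 2.** The lower layers are Gaussian. By Lemma 3(iii), $\langle v,h_{L-1}(x)\rangle\to\lambda^{L-1}y(x)$ uniformly in $x$, and $\|v\|^2\to\lambda^{L-1}H^2$. The noise term $\tau Z^1_Lh_{L-1}(x)$ has conditional variance $O(1/m)$, uniformly in $x$. Hence, in $L^2(P)$,
$$f\to\sqrt{2\kappa\lambda^L}\;y/H=y .$$

Every layer has $\lambda_l=\lambda$. If $\kappa$ is below a constant depending only on $L$ and $\eta$, Lemma 1 transfers Lemma 3(i) and (ii) to this protocol. Use (2) on typical inputs and the operator norm bounds on the others. This gives
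$$\mathrm{Sh}\le\big((1+\eta)^2+18^{L-1}\eta\big)\,L\,(H^2/2\kappa)^{1-1/L}.\tag{7}$$
Letting $\kappa\to0$ and then $\eta\to0$ completes the proof of Theorem 4(b).

For the linear task, rotation invariance gives $\mathbb E_{x'}[\mathcal K(x,x')x']=\mu x$, where $\mu=\mathbb E[t\,\varphi^{\circ(L-1)}(t)]$ and $t=\langle x,x'\rangle$. The function $\varphi$ has a power series on $[-1,1]$ with nonnegative coefficients and linear coefficient $1/2$ [23]. So its iterate has nonnegative coefficients and linear coefficient at least $2^{1-L}$. All moments of $t$ are nonnegative and $\mathbb Et^2=1/d$, which gives $\mu\ge2^{1-L}/d$.

Thus $y$ is a kernel target with $\psi=y/\mu$ and $H^2\le2^{L-1}d$. Now (7) with $\eta=1/2$ proves the upper bound in the first range of Theorem 3(b). ∎

**Algorithm 3.** The budget is respected because $\kappa\ge6L$ implies
$$\|V\|^2\le km+\kappa m/3+2(L-1)m\le\kappa m .$$
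First take all $c_l=1$. With probability tending to one, every block of $Z^1/\sqrt m$ has operator norm at most $3$. On this event, all quantities below are bounded uniformly in $x$ and $m$. Limits at each fixed $x$ can therefore be integrated over $P$.

Fix $x$ and put $t=\sqrt{k/d}\;y(x)$.

*First layer.* Its coordinates are $(g_j+\mathbf s_jt)_+/\sqrt m$, with independent standard normals $g_j$. By the law of large numbers,
$$\|h_1\|^2\to\frac{1+t^2}2,\qquad\frac{\langle\mathbf s,h_1\rangle}{\sqrt m}\to\frac t2,\qquad\frac{\langle\mathbf 1,h_1\rangle}{\sqrt m}\to\frac{\mathbb E_g|g+t|}2 .$$

*Second layer.* The first two pre-activations tend to $t/2$ and $-t/2$. The others equal $\|h_1\|(g_j'-o_m)/\sqrt m$, where the $g_j'$ are fresh standard normals and the offset is
$$o_m=\sqrt{\frac\kappa3}\,\frac{\langle\mathbf 1,h_1\rangle}{\sqrt m\,\|h_1\|}.$$
We have $(\mathbb E_g|g+t|)^2\ge\max(2/\pi,t^2)\ge\frac38(1+t^2)$. So the limit $o$ of $o_m$ satisfies $o^2\ge\kappa/16$.

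Both $\Pr[g>o]$ and $\mathbb E_g(g-o)_+^2$ are then at most $e^{-\kappa/32}\le1/d$. Hence the limiting active fraction $n_2/m$ is at most $e^{-\kappa/32}$. Since $1\le k\le d$,
$$\lim\|h_2\|^2\le\frac{t^2}4+\frac{1+t^2}{2d}\le\frac kd\,(1+y^2).$$

*Later layers.* These have operator norm at most $5$. Their noise contributes $O(m^{-1/2})$ in probability to any single pre-activation. So the first two coordinates are passed on unchanged in the limit, and
$$f\to(t/2)_+-(-t/2)_+=\tfrac12\sqrt{k/d}\;y .$$
For $l\ge2$ we have $\|\delta_l\|\le5^L$, and for $2\le l<L$ we have $\|h_l\|\le5^L\|h_2\|$.

*Backward pass through the second layer.* Without the constant rows of $V_2$, this layer has operator norm at most $5$. The vector $\delta_2$ has at most $n_2$ nonzero entries. The constant rows therefore contribute at most $\sqrt{\kappa n_2/(3m)}\,\|\delta_2\|$ to $\|\delta_1\|$. Since $\kappa e^{-\kappa/32}/3<4$, we get $\|\delta_1\|\le7\|\delta_2\|$ with probability tending to one.

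*Rescaling.* Put $A_1=A_2=1$ and $A_l=k/d$ for $l\ge3$. By (1) and the bounds above, $\mathrm{Sh}_l\le C_LA_l$ with probability tending to one, where $C_L$ depends only on $L$. Now choose
$$c_l^2=A_l\,\big(4(d/k)^{L-1}\big)^{1/L}.$$
The product of the $c_l$ is $M=2\sqrt{d/k}$, so $f\to y$ in $L^2(P)$. Rescaling multiplies $\mathrm{Sh}_l$ by $M^2/c_l^2$. Therefore
$$\mathrm{Sh}\le4LC_L\,(d/k)^{1/L}\le4LC_L\big(3(1+d/\kappa)\big)^{1/L}.$$
This completes the proof of Theorem 3(b). ∎

## Appendix E: Proofs of the Propositions

Lemma 1 concerns only the transcript, so it applies to any server rule.

**Proof of Proposition 1(a).** Set $a_j=0$ wherever row $j$ of $W_1$ vanishes. This changes neither $f$ nor the expression (1) for sharpness, and (4) then holds.

Under $\mathbb P_0$, given $a$ and the magnitudes of the entries of $W_1$, the signs of the nonzero entries are independent and uniform. Break ties in the definition of $W_{\rm top}$ by index. Every entry of $W_1-W_{\rm top}$ has magnitude at most $\|W_{\rm top}\|_F/b$. By Hoeffding's inequality,
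$$a^\top(W_1-W_{\rm top})u\le\|a\|\,\|W_{\rm top}\|_F$$
except with null probability $e^{-b^2/2}$. The same bound always holds for $a^\top W_{\rm top}u$. So $\xi\le2\|W_{\rm top}\|_F/\|W_1\|_F$ outside a rare event, and (4) applies. ∎

**Proof of Proposition 1(b).** The server multiplies each $g^r$ by $A^{-1}$, where the smoothing matrix $A$ is symmetric with spectrum in $[1,1+4\sigma_{ls}]$. For $r\ge1$, the coefficient of $Y^r_1$ in the output is thus a scalar multiple of $Q_r(A)$, where
$$Q_r(z)=\sum_{j\ge0}\gamma_{r+j}(1-\beta)^jz^{-j-1}$$
and the rates are zero after round $R$. For $z\ge1$, both $\gamma_{r+j}$ and $z^{-j-1}$ are nonincreasing in $j$. Chebyshev's association inequality for the geometric distribution gives
$$Q_r(1)\ge Q_r(z)\ge Q_r(1)\,\frac\beta{z-1+\beta}\ge\frac{Q_r(1)}\chi$$
on the spectrum of $A$.

Under $\mathbb P_0$, the matrix $W_1$ is therefore a centered Gaussian independent of $a$, with covariance between $\tau^2I$ and $\chi^2\tau^2I$ for some $\tau$. By Gaussian concentration, the inequalities
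$$\|W_1\|_F\ge\tau(\sqrt{p-1}-b),\qquad a^\top W_1u\le\chi\tau b\,\|a\|$$
both hold except with null probability $2e^{-b^2/2}$. Lemma 1 and (3) finish the proof. ∎

**Proof of Proposition 2.** Let $\ell$ be the density ratio of the mixture to $\mathcal N(0,\sigma^2)$, and put $\alpha'=\alpha/(\alpha-1)$. For every $t$, the inequalities of Jensen and Hölder give
$$e^{qt+t^2\sigma^2/2}\le\mathbb E_{z\sim\mathcal N(0,\sigma^2)}[\ell(z)e^{tz}]\le\|\ell\|_\alpha\,e^{\alpha't^2\sigma^2/2}.$$
Taking $t=(\alpha-1)q/\sigma^2$ yields
$$D_\alpha=\alpha'\ln\|\ell\|_\alpha\ge\frac{\alpha q^2}{2\sigma^2},$$
with equality for $q=1$. Multiply by $R$ and use $B^2=Rq^2N^2/\sigma^2$. ∎
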